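\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.18in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\title{Persuasion with Verifiable Information:\\ A Short Proof by Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Titova and Zhang (2025) study verifiable disclosure by a sender who ranks the
receiver's finitely many actions strictly and independently of the state. They
show that a commitment outcome can arise in equilibrium only if it is
incentive-compatible and almost everywhere deterministic. This note gives a
simpler proof: reweighting an equilibrium outcome by the sender's payoff
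preserves obedience and raises that payoff by a variance term. The converse,
for deterministic incentive-compatible outcomes, is also proved. It holds
exactly when there are finitely many states, and otherwise up to a null set. I
determine when the null set is needed.
\end{abstract}

\section{Introduction}

A seller holding test reports cannot falsify them, but he can decide which ones
to show, and he decides after reading them. Bayesian persuasion instead lets
him fix a disclosure rule in advance. Anyone modeling such a seller needs to
know when the two assumptions can deliver the same outcome.

Titova and Zhang (2025; TZ below) answer this question for a sender who may
announce any set containing the true state, and who has a strict,
state-independent ranking of the receiver's finitely many actions. Their main
result has two parts. Their Theorem~1 says that equilibrium outcomes are
obedient and incentive-compatible (IC), and that these properties suffice when
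the outcome is deterministic. Their Theorem~2 says that a deterministic IC
commitment outcome arises in equilibrium, and that a commitment outcome arising
in equilibrium is IC and almost everywhere deterministic.

The substantial claim is the last one, and TZ reach it in four steps. They
derive obedience from Bayes' rule. They prove a lemma that traces any
randomness in the outcome to mixing by the receiver. They build a second
receiver strategy, which resolves ties in the sender's favor, and run the
obedience argument again for it. Finally, they compare the two strategies on
and off the set of states with a random outcome, and reach a contradiction.

The proof here uses only the first step. Take the sender's payoff $v$ to be
positive. Given an equilibrium outcome $\alpha$, multiply the probability of
action $j$ in state $\theta$ by $v(j)/v_\alpha(\theta)$, where
$v_\alpha(\theta)$ is his expected payoff in that state. The receiver can
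compute this factor, because the message tells her the sender's equilibrium
payoff. The factor therefore passes through Bayes' rule, and one line shows
that the original and the reweighted outcomes are both obedient. The identity
$\E[X^2]=\E[X]^2+\Var X$ then finishes the proof. The mixing lemma, the second
strategy, the second obedience argument, and the division into cases all drop
out. As a by-product, the proof bounds the value of commitment from below in
every equilibrium.

For sufficiency I use a variant of TZ's construction, and I claim no
simplification there. That half does need a correction. With a continuum of
states, obedience does not constrain an action that is prescribed only on a
null set, so TZ's Theorems~1(b) and~2(a) can fail if read literally
(Example~\ref{ex:null}). I prove them under a condition on such actions that is
necessary, is vacuous with finitely many states, and can always be met by
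changing the outcome on a null set. The two statements are thus proved in every
case in which they are true. The necessity statements, and TZ's criterion for
attaining the commitment payoff, are proved without qualification. I do not
revisit TZ's existence and approximation results or their extension to
stochastic message sets.

\subsubsection*{Related Literature}

The closest antecedent of the argument is Theorem~2 of Corrao and Dai (2026).
They show that, under transparent motives, mediated cheap talk attains the
persuasion value only if unmediated cheap talk does. Their proof moves
probability toward high sender payoffs in proportion to the deviation from the
mean, so the idea of reweighting by payoff is already in their work. In their
setting the sender's expected payoff is the same in every state. Under
disclosure it is not, and the normalizing factor depends on the state, which
can destroy obedience (Example~\ref{ex:judge}). What I add is the observation
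that in equilibrium this factor is a function of the message. The variance
identity is classical: it gives the mean of a size-biased distribution, and is
the elementary form of Fisher's (1930) theorem on natural selection.

Kamenica and Lin (2025) prove a counterpart of TZ's Theorem~2 for generic
finite cheap-talk games. Their Lemmas~4 and~5 also proceed through purity of
the receiver's strategy. Shishkin, Titova, and Zhang (2026) study a
posterior-mean version of the disclosure game, and likewise reduce to a pure
receiver strategy by breaking ties. Their partitions have no nonempty null
cells, so the correction above does not concern them.

Deterring deviations by skeptical beliefs goes back to Grossman (1981), Milgrom
(1981), and Milgrom and Roberts (1986). TZ and Ali, Kleiner, and Zhang (2026)
use such beliefs to support partitions. The messages used below are upper level
sets of the sender's payoff; such sets also appear in the analysis of mediated
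disclosure by Whitmeyer and Zhang (2026).

\section{Model}

The model is that of TZ. The state space $\Theta$ is finite, or else a compact
convex subset of $\mathbb{R}^n$. The prior $\mu_0$ has full support and, in the
second case, no atoms. Let $M$ be the family of nonempty Borel subsets of
$\Theta$, and for $m\in M$ let $\Delta m$ be the set of beliefs that give $m$
probability one. A sender (S, he) and a receiver (R, she) play as follows.
\begin{enumerate}
\item The state $\theta$ is drawn from $\mu_0$ and shown to S alone.
\item S announces some $m\in M$ with $\theta\in m$.
\item R hears $m$ and picks $j\in J=\{1,\dots,K\}$, where $K\ge2$.
\item S receives $v(j)$ and R receives $u(j,\theta)$.
\end{enumerate}
Here $u$ is bounded and measurable, and $v$ is strictly increasing. Adding a
constant to $v$ changes no one's incentives, so I take $v>0$.

A strategy for S gives a finitely supported distribution
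$\sigma(\cdot\mid\theta)$ on $M$ in each state. A strategy for R is a map
$\tau:M\to\Delta J$, and her beliefs are a map $q:M\to\Delta\Theta$. Write
$p(m):=\sum_j v(j)\tau(j\mid m)$ for what S earns from message $m$.

\begin{definition}
An \emph{equilibrium} is a triple $(\sigma,\tau,q)$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item if $\sigma(m\mid\theta)>0$, then $m$ maximizes $p$ among the messages
containing $\theta$;
\item if $\tau(j\mid m)>0$, then $j$ is a best response to $q(\cdot\mid m)$;
\item $q$ is a regular conditional distribution of the state given the message,
under $\mu_0$ and $\sigma$;\footnote{This presupposes a $\sigma$-algebra on $M$
for which strategies and beliefs are measurable. The necessity arguments work
for any such choice. In the equilibrium constructed below, S uses finitely many
messages, so the power set of $M$ will do.}
\item $q(\cdot\mid m)\in\Delta m$ for every $m\in M$.
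\end{enumerate}
\end{definition}

An \emph{outcome} is a Borel map $\alpha:\Theta\to\Delta J$. The outcome of an
equilibrium is $\alpha(j\mid\theta)=\sum_m\sigma(m\mid\theta)\tau(j\mid m)$.
The interim and ex-ante payoffs of S are
\[
v_\alpha(\theta):=\sum_j v(j)\alpha(j\mid\theta),
\qquad V_\alpha:=\int v_\alpha\dd\mu_0 .
\]
An outcome is \emph{deterministic} if in each state $\theta$ it selects one
action $f(\theta)$ with certainty. I then identify it with $f$, and call the
sets $W_j:=\{f=j\}$ its \emph{cells}. Let $U_j:=\{f\ge j\}$.

\section{Equilibrium Analysis}

Let $\ell(\theta)$ be the lowest maximizer of $u(\cdot,\theta)$. The function
$\ell$ is Borel.

\begin{definition}
An outcome $\alpha$ is \emph{IC} if $v_\alpha(\theta)\ge v(\ell(\theta))$ for
every $\theta$. It is \emph{obedient} if
\[
\int\big(u(j,\theta)-u(k,\theta)\big)\,\alpha(j\mid\theta)\dd\mu_0(\theta)\ge0
\qquad\text{for all } j,k\in J .
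\]
Its \emph{reweighting} is the outcome
\[
\alpha^+(j\mid\theta):=\frac{v(j)\,\alpha(j\mid\theta)}{v_\alpha(\theta)} .
\]
\end{definition}

For a deterministic outcome $f$, IC reads $f\ge\ell$, and obedience says that
$j$ is a best response to $\mu_0(\cdot\mid W_j)$ whenever $\mu_0(W_j)>0$. The
remaining cells are covered by the following condition:
\begin{equation}\tag{N}\label{N}
\text{if $W_j\ne\varnothing$ and $\mu_0(W_j)=0$, then $j$ is a best response to
some belief in $\Delta U_j$.}
\end{equation}
When $\Theta$ is finite there are no such cells, and \eqref{N} holds
automatically.

\begin{theorem}\label{thm:eq}~
\begin{enumerate}[label=(\alph*),nosep]
\item If $\alpha$ is an equilibrium outcome, then $\alpha$ is IC, and both
$\alpha$ and $\alpha^+$ are obedient.
\item Every deterministic, IC, obedient outcome satisfying \eqref{N} is an
equilibrium outcome.
\end{enumerate}
\end{theorem}

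\begin{proof}
{[Part (a)]} By (ii) and (iv), the message $\{\theta\}$ earns at least
$v(\ell(\theta))$, so (i) gives IC. Also by (i), all messages sent in state
$\theta$ earn the same amount, so $p(m)=v_\alpha(\theta)$ whenever
$\sigma(m\mid\theta)>0$. Fix $j,k\in J$, put
$\delta:=u(j,\cdot)-u(k,\cdot)$, and let $\E$ denote expectation over the
equilibrium draw of $(\theta,m)$. For $s\in\{0,1\}$,
\begin{equation}\label{eq:key}
\int\frac{\alpha(j\mid\theta)}{v_\alpha(\theta)^s}\,\delta(\theta)\dd\mu_0(\theta)
=\E\left[\frac{\tau(j\mid m)}{p(m)^s}\,\delta(\theta)\right]
=\E\left[\frac{\tau(j\mid m)}{p(m)^s}\int\delta\dd q(\cdot\mid m)\right]\ge0 .
\end{equation}
The integrands are bounded because $p\ge v(1)>0$. The second equality is (iii),
and the inequality is (ii). With $s=0$ this is obedience of $\alpha$. With
$s=1$, after multiplication by $v(j)$, it is obedience of $\alpha^+$.

{[Part (b)]} Let $f$ be the outcome. For each $j\in f(\Theta)$, choose a belief
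$q_j\in\Delta U_j$ to which $j$ is a best response: take $\mu_0(\cdot\mid W_j)$
if $\mu_0(W_j)>0$, and use \eqref{N} otherwise. Let S send $U_j$ on $W_j$.
These messages are distinct, since $\min_{U_j}f=j$. After such a message $U_j$,
R believes $q_j$ and plays $j$. After any other message $m$, she is certain of
a state $\theta_m$ that minimizes $f$ on $m$, and plays $\ell(\theta_m)$, which
is at most $f(\theta_m)$ by IC.

Conditions (ii)--(iv) hold by construction. Every message $m$ is answered by an
action no higher than $\min_m f$. Hence in state $\theta$ no available message
yields an action above $f(\theta)$, and the prescribed message yields
$f(\theta)$. This gives (i), and the outcome is $f$.
\end{proof}

Obedience of $\alpha^+$ does not follow from IC and obedience of $\alpha$. The
prosecutor and judge of Kamenica and Gentzkow (2011), whom TZ also discuss,
show this.

\begin{example}\label{ex:judge}
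Let $\Theta=J=\{1,2\}$, $\mu_0(2)=0.3$, and $v(j)=j$. R earns $1$ if $j=\theta$
and $0$ otherwise. The outcome with $\alpha(2\mid2)=1$ and $\alpha(2\mid1)=3/7$
is IC and obedient. Its reweighting has $\alpha^+(2\mid2)=1$ and
$\alpha^+(2\mid1)=3/5$, and is not obedient, because $0.3<0.7\cdot3/5$. So
$\alpha$ is not an equilibrium outcome.
\end{example}

TZ state part (b) without \eqref{N}. The next example shows that some
qualification is needed.

\begin{example}\label{ex:null}
Let $\mu_0$ be uniform on $[0,1]$, let $J=\{1,2\}$, and let $u(1,\cdot)=1$ and
$u(2,\cdot)=0$. Put $f(1)=2$ and $f(\theta)=1$ for $\theta<1$. Then $f$ is
deterministic, IC, and obedient. It is even optimal for S among obedient
outcomes, since all of them use action $2$ with probability zero. But action
$2$ is never a best response, so no equilibrium induces it in state $1$.
\end{example}

Condition \eqref{N} is the weakest possible qualification, and it has no effect
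on ex-ante payoffs.

\begin{proposition}\label{prop:null}
Let $f$ be deterministic, IC, and obedient.
\begin{enumerate}[label=(\alph*),nosep]
\item If $f$ is an equilibrium outcome, then it satisfies \eqref{N}.
\item Whether or not \eqref{N} holds, $f$ agrees $\mu_0$-almost everywhere with
a deterministic equilibrium outcome.
\end{enumerate}
\end{proposition}

\begin{proof}
{[Part (a)]} A message $m$ sent in a state of $W_j$ is answered by $j$ with
certainty. It is available in every state of $m$, so $m\subseteq U_j$ by (i).
By (ii) and (iv), $q(\cdot\mid m)$ is the required belief.

{[Part (b)]} Replace $f$ by $\ell$ on the union $Z$ of its null cells. The new
outcome is IC and, since $\mu_0(Z)=0$, obedient. Each of its nonempty null
cells lies in $Z$, so the point mass at any state of that cell verifies
\eqref{N}. Apply Theorem~\ref{thm:eq}(b).
\end{proof}

\section{Value of Commitment}

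As in TZ, the \emph{commitment payoff} $V^*$ is the supremum of $V_\psi$ over
obedient outcomes $\psi$, and a \emph{commitment outcome} is an obedient
outcome that attains it. Let $\Var_\alpha(\theta)$ be the variance of $v(j)$
when $j$ is drawn from $\alpha(\cdot\mid\theta)$.

\begin{theorem}\label{thm:commit}
Let $\alpha$ be a commitment outcome.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\alpha$ is deterministic and IC, then it agrees $\mu_0$-almost
everywhere with an equilibrium outcome. It is itself an equilibrium outcome
exactly when \eqref{N} holds, and so always when $\Theta$ is finite.
\item If $\alpha$ arises in equilibrium, then it is IC, and it is deterministic
$\mu_0$-almost everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
{[Part (a)]} Since $\alpha$ is obedient, Theorem~\ref{thm:eq}(b) and
Proposition~\ref{prop:null} apply.

{[Part (b)]} By Theorem~\ref{thm:eq}(a), $\alpha$ is IC and $\alpha^+$ is
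obedient. Therefore
\begin{equation}\label{eq:gap}
V^*\ \ge\ V_{\alpha^+}
=\int\frac{\sum_j v(j)^2\alpha(j\mid\theta)}{v_\alpha(\theta)}\dd\mu_0(\theta)
=V_\alpha+\int\frac{\Var_\alpha(\theta)}{v_\alpha(\theta)}\dd\mu_0(\theta).
\end{equation}
As $V_\alpha=V^*$, the variance is zero almost everywhere. Since $v$ is
injective, $\alpha(\cdot\mid\theta)$ is a point mass wherever the variance is
zero.
\end{proof}

Optimality of $\alpha$ was not used to derive \eqref{eq:gap}, so that
inequality holds for every equilibrium outcome. When the question concerns
payoffs, null sets play no role, and TZ's criterion holds as they state it.

\begin{corollary}
Some equilibrium gives S the payoff $V^*$ if and only if some commitment
outcome is both deterministic and IC.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:commit}(a). Conversely, an
equilibrium outcome $\alpha$ with $V_\alpha=V^*$ is obedient, and hence a
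commitment outcome. By Theorem~\ref{thm:commit}(b), it is IC and the Borel set
$\{\Var_\alpha>0\}$ is null. Prescribing $\ell$ on that set produces a
deterministic IC commitment outcome.
\end{proof}

\section{Conclusion}

When the sender's payoff does not depend on the state, his equilibrium message
tells the receiver what he expects to earn. Obedience therefore survives
reweighting by his payoff, as \eqref{eq:key} shows. Reweighting turns any
randomness in his payoff within a state into a gain, as \eqref{eq:gap} shows.
If he ranks the actions strictly, an equilibrium that attains the commitment
payoff must then have a deterministic outcome in almost every state.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item Ali, S.~N., A.~Kleiner, and K.~Zhang (2026). ``From Design to
Disclosure.'' arXiv:2411.03608, version of November 2026.
\item Corrao, R., and Y.~Dai (2026). ``The Bounds of Mediated Communication.''
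arXiv:2303.06244, version of June 2026.
\item Fisher, R.~A. (1930). \emph{The Genetical Theory of Natural Selection}.
Oxford: Clarendon Press.
\item Grossman, S.~J. (1981). ``The Informational Role of Warranties and
Private Disclosure about Product Quality.'' \emph{Journal of Law and Economics}
24, 461--483.
\item Kamenica, E., and M.~Gentzkow (2011). ``Bayesian Persuasion.''
\emph{American Economic Review} 101, 2590--2615.
\item Kamenica, E., and X.~Lin (2025). ``Commitment and Randomization in
Communication.'' arXiv:2410.17503, version of May 2025.
\item Milgrom, P.~R. (1981). ``Good News and Bad News: Representation Theorems
and Applications.'' \emph{Bell Journal of Economics} 12, 380--391.
\item Milgrom, P.~R., and J.~Roberts (1986). ``Relying on the Information of
Interested Parties.'' \emph{RAND Journal of Economics} 17, 18--32.
\item Shishkin, D., M.~Titova, and K.~Zhang (2026). ``Withholding Verifiable
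Information.'' arXiv:2206.09918, version of December 2026.
\item Titova, M., and K.~Zhang (2025). ``Persuasion with Verifiable
Information.'' arXiv:2510.08251, version of October 2025.
\item Whitmeyer, M., and K.~Zhang (2026). ``Mediated Disclosure.''
arXiv:2610.36490.
\end{list}

\end{document}
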